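# Split Factors, Covering Radii, and Polynomial Convexification of General Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilinear multipliers of degree $n$ convexify every 0-1 program in $n$ variables. Tawarmalani showed that their direct analogue for general integer variables, a polynomial polyhedral basis, does not exist. We determine, up to a polylogarithmic factor, what polynomials can achieve when their degree may not depend on the variable bounds.

Let $P$ be a compact convex set with $n$ integer variables and any number of continuous variables, and let $P_I$ be its integer hull. We adjoin to Lasserre's relaxation the inequalities $(\pi\cdot x-a)(\pi\cdot x-a-1)\ge 0$ for all integral $\pi$ and $a$. For $0<\varepsilon\le 1$, we prove that the relaxation of degree $O(n\log^6(2n)/\varepsilon)$ is contained in $P_I+\varepsilon(P_I-P_I)$. In particular, degree $O(n\log^6(2n))$ decides integer feasibility. Conversely, degree greater than $n/\varepsilon$ is necessary in the worst case, even if every polynomial that is nonnegative on the integer lattice may be used as a multiplier. A linear programming version, in the style of the reformulation linearization technique, succeeds at degree $O(n^2\log^2(2n)/\varepsilon)$.

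As a consequence, every compact convex subset of $\mathbb R^n$ without integer points is separated from $\mathbb Z^n$ by a polynomial of degree $O(n\log^6(2n))$.

## 1. Introduction

The reformulation linearization technique (RLT) [22] and Lasserre's hierarchy [14] reach the integer hull of a 0-1 program at a degree linear in the number of variables. Tawarmalani [23] explained the first fact through polyhedral bases, which are nonnegative functions that express each point of a convex hull as a convex combination of its generators. He proved that even $\{0,1,2\}$ has no polynomial polyhedral basis. This gave a negative answer to the question of whether polynomials convexify general integer programs in the way that multilinear functions convexify 0-1 programs.

Hierarchies for variables $x_i\in\{0,\ldots,U_i\}$ do exist [1, 15, 16], but their convergence guarantees use polynomials of degree of the order of $\sum_i U_i$. Binary expansion lowers this to the order of $\sum_i\log(U_i+1)$ in a larger space. Both bounds grow with the data.

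We ask what is possible with a degree that depends only on the number $n$ of integer variables. For compact convex feasible regions and multipliers that are nonnegative on the lattice, the answer has three parts (Theorems 2 and 3).

- No such degree gives the exact integer hull, even for $n=1$.
- A degree nearly linear in $n$ decides integer feasibility.
- Above that degree, the worst-case relative error at degree $d$ is $n/d$, up to a factor $O(\log^6(2n))$. Here the error is measured against the range of a linear objective over the integer solutions.

The upper bounds do not depend on the variable bounds, the coefficients, the number of constraints, or the number of continuous variables. To our knowledge, no degree bound in terms of $n$ alone was known before. The closest results concern sequential cutting-plane proofs. Polyhedra without integer points have Chvátal rank bounded in terms of the dimension [7], and split-cut proofs in fixed integer dimension are studied in [3].

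The quadratic split inequalities that we use come from integer quadratic programming [5, 6]. Our recursion on lattice slices follows Lenstra [17], Kannan and Lovász [11], and Dadush [9], and it uses the covering radius bound of Reis and Rothvoss [19]. Slicing in one direction at a time gives degree about $n^2$. The main new step imposes a $k$-dimensional lattice disjunction at a cost in degree that is nearly linear in $k$, although the disjunction may have exponentially many terms (Theorem 1 and Lemma 6).

## 2. Split Factors

We write $z=(x,y)\in\mathbb R^n\times\mathbb R^p$ and call $z$ an *integer point* if $x\in\mathbb Z^n$. Throughout, $P$ is a compact convex set and $P_I$ is the convex hull of its integer points. The polynomials of degree at most $d$ are denoted by $\mathbb R[z]_d$.

**Definition 1.** *A split factor is a polynomial $(\pi\cdot x-a)(\pi\cdot x-a-1)$ with $\pi\in\mathbb Z^n\setminus\{0\}$ and $a\in\mathbb Z$. An affine factor is an affine function, possibly constant, that is nonnegative on $P$. A factor is a polynomial of either kind. The following cones consist of all finite sums of terms of degree at most $d$ of the indicated form:*

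- *$\mathcal Q_d(P)$: terms $q^2g$, where $q$ is a polynomial and $g$ is a factor;*
- *$\mathcal T_d(P)$: products of factors;*
- *$\mathcal S_d(P)$: terms $\sigma g_1\cdots g_j$, where the $g_i$ are affine factors and $\sigma$ is a polynomial that is nonnegative on $\mathbb Z^n\times\mathbb R^p$.*

**Definition 2.** *A pseudo-expectation for one of these cones $\mathcal C$ is a linear functional $L$ on $\mathbb R[z]_d$ with $L(1)=1$ and $L\ge0$ on $\mathcal C$. The relaxation $R(\mathcal C)$ is the set of vectors $L(z)$, where $L$ ranges over the pseudo-expectations for $\mathcal C$.*

The cone $\mathcal Q_d$ gives Lasserre's relaxation with split factors adjoined, and $\mathcal T_d$ gives the corresponding RLT relaxation. When $P$ is a nonempty polytope, Farkas' lemma shows that the constant 1 and the defining inequalities generate all affine factors. The cone $\mathcal S_d$ contains the other two and is used only for the lower bound. For $d\ge1$,

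$$P_I\subseteq R(\mathcal S_d(P))\subseteq R(\mathcal Q_d(P))\cap R(\mathcal T_d(P)),$$

and all three relaxations lie in $P$. All three commute with unimodular changes of the variables $x$.

*Example 1.* Splits in the coordinate directions alone do not suffice. Let $P=\{(t,t+\frac12)\mid 0\le t\le U\}$, which has no integer point, and let $L$ be expectation under the uniform distribution on $P$. On $P$, a coordinate split factor equals $(t-\alpha)^2-\frac14$ for some real $\alpha$.

By compactness, the probability densities on $[0,1]$ of the form $q^2$ with $\deg q\le d$ have variance at least some $c_d>0$. Rescaling gives $L(q^2(t-\alpha)^2)\ge c_dU^2L(q^2)$. Hence, for fixed $d$ and large $U$, the functional $L$ is nonnegative on every term of $\mathcal Q_d(P)$ that uses an affine factor or a coordinate split factor.

The next identity turns split inequalities into equations.

**Lemma 1.** *Let $t=\pi\cdot x$ with $\pi\in\mathbb Z^n\setminus\{0\}$, and suppose that $a\le t\le b$ on $P$, where $a<b$ are integers. Put $V=\prod_{j=a}^b(t-j)$. Let $G$ consist of the factors $t-a$, $b-t$, and $(t-j)(t-j-1)$ for $a\le j<b$. Then every $g\in G$ divides $V$, and*

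$$\sum_{g\in G}(V/g)^2g=0. \tag{1}$$

*Moreover, $V$ is a real linear combination of the polynomials $V^2/g$, $g\in G$.*

*Proof.* We have

$$\frac1{(t-j)(t-j-1)}=\frac1{t-j-1}-\frac1{t-j}.$$

Therefore $\sum_{g\in G}1/g=0$, which gives (1). The same formula shows that the span of the polynomials $V/g$ contains every $V/(t-j)$ with $a\le j\le b$. These are multiples of the Lagrange polynomials for the nodes $a,\ldots,b$, so the span contains 1. Multiplying by $V$ proves the last claim. ∎

Write $z=(u,z')$, where $u=(x_1,\ldots,x_k)$, and put $P_s=\{z'\mid (s,z')\in P\}$. We say that a functional $L$ on $\mathbb R[z]_d$ *fixes $u$ at $s$* if $L((u_j-s_j)h)=0$ for all $j\le k$ and all $h\in\mathbb R[z]_{d-1}$.

**Lemma 2.** *Let $d\ge1$, and let $L$ be a pseudo-expectation for $\mathcal Q_d(P)$ that fixes $u$ at $s$. Then the restriction of $L$ to $\mathbb R[z']_d$ is a pseudo-expectation for $\mathcal Q_d(P_s)$. The same holds for $\mathcal T_d$.*

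*Proof.* Since $L(z)\in P$ and $L(u)=s$, the set $P_s$ is nonempty. Its constant factors and split factors are thus factors of $P$.

Let $g(z')$ be a nonconstant affine factor of $P_s$. The minimax theorem [20, Corollary 37.3.2] gives

$$\sup_\lambda\min_{z\in P}\,[g(z')+\lambda\cdot(u-s)]=\min_{P_s}g\ge0.$$

So for each $\gamma>0$ there is a $\lambda$ such that $g+\gamma+\lambda\cdot(u-s)$ is an affine factor of $P$.

Take a term of $\mathcal Q_d(P_s)$ or $\mathcal T_d(P_s)$ and make this replacement in each nonconstant affine factor. The value of $L$ on the resulting term is nonnegative. Because $L$ fixes $u$ at $s$, this value does not change when the summands $\lambda\cdot(u-s)$ are deleted. Now let $\gamma\to0$. ∎

## 3. Lattice Disjunctions of Low Degree

We begin with a standard property of moment matrices (see [8, 16]).

**Lemma 3.** *Let $L$ be a linear functional on $\mathbb R[z]_{2\delta}$ that is nonnegative on squares. Call $f$ null if $\deg f\le\delta-1$ and $L(f^2)=0$. If $f$ is null, then $L(fh)=0$ whenever $\deg(fh)\le2\delta-1$.*

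*Proof.* By the Cauchy–Schwarz inequality, $L(fh)=0$ when $\deg h\le\delta$. If $\deg f\le\delta-2$, then taking $h=z_i^2f$ shows that $z_if$ is null. Now let $h$ be a monomial with $\deg(fh)\le2\delta-1$. Write $h=h_1h_2$ with $\deg(fh_1)\le\delta-1$ and $\deg h_2\le\delta$. Then $fh_1$ is null, and so $L(fh_1h_2)=0$. ∎

Suppose that $k$ integer variables each take $r$ values. Their $k$ univariate equations reduce all monomials of a given degree only when that degree exceeds $k(r-1)$. The next lemma shows that degree $2r$ suffices if such equations hold in a dense enough set of lattice directions. Its proof uses the classical duality between powers of linear forms and multiple points [10]. Another connection between multiplicities and lattice width appears in [2].

**Lemma 4.** *Let $\|\cdot\|$ be a norm on $\mathbb R^k$ in which every point is within distance $\rho$ of $\mathbb Z^k$, and let $r\ge1$ be an integer. Every homogeneous polynomial of degree $2r$ in $u\in\mathbb R^k$ can be written as*

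$$\sum_{\pi\in\mathbb Z^k,\ 0<\|\pi\|\le32\rho}(\pi\cdot u)^rh_\pi(u),$$

*where each $h_\pi$ is homogeneous of degree $r$.*

*Proof.* Suppose not. Then some nonzero linear functional $\Phi$ on the homogeneous polynomials of degree $N=2r$ vanishes on all such sums. Define

$$T(v_1,\ldots,v_N)=\Phi\Big(\prod_i v_i\cdot u\Big),\qquad F(v)=T(v,\ldots,v),\qquad M=\max_{\|v\|=1}|F(v)|.$$

The form $T$ is symmetric, multilinear and nonzero. The polarization formula

$$T(v_1,\ldots,v_N)=\frac1{2^NN!}\sum_{\xi\in\{\pm1\}^N}\xi_1\cdots\xi_N\,F\Big(\sum_i\xi_iv_i\Big)$$

bounds $|T|$ on unit vectors by $MN^N/N!\le e^NM$. In particular, $M>0$.

Choose $v$ with $\|v\|=31\rho$ and $|F(v)|=M(31\rho)^{2r}$. Write $v=\pi+v'$ with $\pi\in\mathbb Z^k$ and $\|v'\|\le\rho$, so that $\|\pi\|\le32\rho$. Expand $F(\pi+v')$ by multilinearity. Every term with at least $r$ copies of $\pi$ vanishes, by the choice of $\Phi$. Therefore

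$$M(31\rho)^{2r}\le\sum_{j<r}\binom{2r}{j}e^{2r}M(32\rho)^j\rho^{2r-j}\le M(128e^2)^r\rho^{2r}.$$

This is impossible, since $128e^2<946<31^2$. ∎

We now decompose a pseudo-expectation along a lattice disjunction. The use of commuting operators comes from the flat extension theorem of Curto and Fialkow [8]. A decomposition of this type for 0-1 programs is due to Karlin, Mathieu and Nguyen [12].

**Theorem 1.** *Let $u=(x_1,\ldots,x_k)$. Suppose that $\|\cdot\|$ is a norm on $\mathbb R^k$ such that*

- *$\max_P\pi\cdot u-\min_P\pi\cdot u\le\|\pi\|$ for all $\pi$, and*
- *every point of $\mathbb R^k$ is within distance $\rho$ of $\mathbb Z^k$.*

*Put $r=\lceil32\rho\rceil+2$, and let $d\ge4r+2$ be even. Let $L$ be a pseudo-expectation for $\mathcal Q_d(P)$. Then the restriction of $L$ to $\mathbb R[z]_{d-4r}$ is a convex combination of pseudo-expectations $L_s$ for $\mathcal Q_{d-4r}(P)$, where $s\in\mathbb Z^k$ and $L_s$ fixes $u$ at $s$.*

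*Proof.* Write $d=2\delta$, so that $2r\le\delta-1$.

*Step 1: equations.* Let $\pi\in\mathbb Z^k$ with $0<\|\pi\|\le32\rho$. Put $t=\pi\cdot u$, $a=\lfloor\min_Pt\rfloor$ and $b=a+r-1$. Then $a\le t\le b$ on $P$. Let $V_\pi$ be the polynomial of Lemma 1. It has degree $r$ and leading form $(\pi\cdot u)^r$.

Multiply (1) by $q^2$, where $q$ is affine. The resulting terms lie in $\mathcal Q_d(P)$ and sum to zero, so $L$ vanishes on each of them. Thus $L(q^2V_\pi^2/g)=0$ for $g=t-a$. Since

$$g=\Big(\frac{g+1}2\Big)^2-\Big(\frac{g-1}2\Big)^2,$$

it follows that $L(V_\pi^2)=0$. Hence $V_\pi$ is null.

*Step 2: multiplication operators.* Let $H$ be the quotient of $\mathbb R[u]_{2r}$ by its subspace of null polynomials, with inner product $\langle[f],[h]\rangle=L(fh)$. By Lemma 3, $V_\pi h$ is null when $\deg h\le r$. By Lemma 4, we can cancel the part of degree $2r$ of any element of $\mathbb R[u]_{2r}$ by subtracting such products. So every class in $H$ has a representative of degree at most $2r-1$.

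For such representatives, define $X_j[f]=[u_jf]$. This is well defined: if $f$ is null, then $L(f\cdot u_j^2f)=0$ by Lemma 3. The formulas

$$\langle X_j[f],[h]\rangle=L(u_jfh),\qquad\langle X_i[f],X_j[h]\rangle=L(u_iu_jfh)$$

show that $X_1,\ldots,X_k$ are symmetric and commute.

Decompose $[1]$ into its nonzero components in their joint eigenspaces. We obtain a finite set $S\subset\mathbb R^k$ and polynomials $e_s\in\mathbb R[u]_{2r-1}$, $s\in S$, with $L(e_s^2)>0$, such that

$$1-\sum_{s\in S}e_s\quad\text{and}\quad(u_j-s_j)e_s\quad(j\le k,\ s\in S)\quad\text{are null.} \tag{2}$$

*Step 3: decomposition.* Let $h\in\mathbb R[z]_{d-4r}$ and $E=\sum_se_s$. By (2) and Lemma 3, $L((1-E)(1+E)h)=0$. If $s\ne s'$, choose $j$ with $s_j\neq s_j'$. Then

$$(s_j-s_j')e_se_{s'}h=[(u_j-s_j')e_{s'}]\,e_sh-[(u_j-s_j)e_s]\,e_{s'}h.$$

Both terms on the right have degree at most $d-1$, so $L(e_se_{s'}h)=0$ by Lemma 3. Consequently,

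$$L(h)=\sum_{s\in S}L(e_s^2h). \tag{3}$$

Put $L_s(h)=L(e_s^2h)/L(e_s^2)$. Since $e_s^2\mathcal Q_{d-4r}(P)\subseteq\mathcal Q_d(P)$, this is a pseudo-expectation for $\mathcal Q_{d-4r}(P)$. It fixes $u$ at $s$, by (2) and Lemma 3. By (3), the restriction of $L$ is the convex combination of the $L_s$ with weights $L(e_s^2)$.

Finally, $d-4r\ge2$, so for every integer $a$,

$$0\le L_s\big((u_j-a)(u_j-a-1)\big)=(s_j-a)(s_j-a-1).$$

Hence $s\in\mathbb Z^k$. ∎

The polynomials $e_s^2$ play the role of a polyhedral basis for the slices. However, they depend on $L$, and their identities need hold only after $L$ is applied. This is why the obstruction of [23] does not apply to them.

For RLT we use a disjunction on a single variable.

**Lemma 5.** *Suppose that $a\le x_1\le b$ on $P$, where $a<b$ are integers. Put $r=b-a+1$, let $d\ge3r+1$, and let $L$ be a pseudo-expectation for $\mathcal T_d(P)$. Then the restriction of $L$ to $\mathbb R[z]_{d-3r}$ is a convex combination of pseudo-expectations for $\mathcal T_{d-3r}(P)$, each of which fixes $x_1$ at an integer.*

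*Proof.* Put $t=x_1$. For each integer $j$,

$$2(t-j)^2=(t-j)(t-j-1)+(t-j+1)(t-j)\in\mathcal T_2(P).$$

So every term of (1) lies in $\mathcal T_{2r-1}(P)$. Multiply (1) by a product $h$ of at most $d-2r+1$ affine factors. As before, $L(hV^2/g)=0$ for every $g\in G$. Since $P$ is bounded, these products $h$ span $\mathbb R[z]_{d-2r+1}$. By the last claim of Lemma 1,

$$L(Vh)=0\qquad\text{whenever }\deg h\le d-2r+1. \tag{4}$$

Let $e_a,\ldots,e_b$ be the Lagrange polynomials in $t$ for the nodes $a,\ldots,b$. Then $e_s^2\in\mathcal T_{2r-2}(P)$. Both $1-\sum_se_s^2$ and $(t-s)e_s^2$ equal $V$ times a polynomial of degree at most $r-1$. Define $M_s(h)=L(e_s^2h)$ on $\mathbb R[z]_{d-3r}$. Each $M_s$ is nonnegative on $\mathcal T_{d-3r}(P)$. By (4), $M_s$ fixes $x_1$ at $s$, and $\sum_sM_s$ is the restriction of $L$.

It remains to normalize, and for this we show that $M_s(1)=0$ implies $M_s=0$. Let $g_1,\ldots,g_j$, with $j\le d-3r$, be affine functions with values in $[0,1]$ on $P$. Then

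$$1-g_1\cdots g_j=\sum_ig_1\cdots g_{i-1}(1-g_i)\in\mathcal T_{d-3r}(P).$$

So $0\le M_s(g_1\cdots g_j)\le M_s(1)$. These products span $\mathbb R[z]_{d-3r}$, which proves the claim. ∎

## 4. Covering Radii and the Integer Hull

A convex body is a compact convex set with nonempty interior. For a full-rank lattice $\Lambda$ and a convex body $K$, the covering radius $\mu(\Lambda,K)$ is the least $\theta$ such that every translate of $\theta K$ meets $\Lambda$. The width

$$w_K(\pi)=\max_K\pi\cdot x-\min_K\pi\cdot x$$

is a norm whose unit ball is the polar body $(K-K)^\circ$. We write $\Pi_W$ for orthogonal projection onto a subspace $W$.

We use the following three results.

**(A)** Reis and Rothvoss [19, Theorem 3]. There are numbers $1\le\kappa_n=O(\log^3(2n))$ with the following property. For every full-rank lattice $\Lambda$ and convex body $K$ in a Euclidean space of dimension between 1 and $n$, there is a subspace $W\neq\{0\}$ such that $\Pi_W\Lambda$ is a lattice and

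$$\mu(\Lambda,K)\le\kappa_n\left(\frac{\det(\Pi_W\Lambda)}{\operatorname{vol}(\Pi_WK)}\right)^{1/\dim W}.$$

**(B)** The flatness theorem [19, Theorem 8]. There are numbers $1\le\varphi_n=O(n\log^2(2n))$ such that, for every convex body $K\subset\mathbb R^m$ with $1\le m\le n$, some nonzero $\pi\in\mathbb Z^m$ satisfies $w_K(\pi)\le\varphi_n/\mu(\mathbb Z^m,K)$.

**(C)** The Bourgain–Milman [4] and Rogers–Shephard [21] inequalities, combined. There is an absolute constant $c>0$ such that every convex body $K\subset\mathbb R^k$ satisfies

$$\operatorname{vol}(K)\operatorname{vol}((K-K)^\circ)\ge(c/k)^k.$$

The recent preprints [18, 24] address the conjectured bounds $\kappa_n=O(\log(2n))$ and $\varphi_n=O(n)$. We do not rely on them. Our bounds are stated in terms of $\kappa_n$ and $\varphi_n$, so any improvement carries over.

Result (A) supplies a projection of small volume. Theorem 1 needs more, namely a subspace in which the integer directions are dense in the width norm. We find one by applying (A) twice, once to $K$ and once to a section of $(K-K)^\circ$. The minimal choice in the proof is in the spirit of the canonical filtration of a lattice (see [19]). A subspace is called *rational* if it is spanned by integer vectors.

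**Lemma 6.** *Let $1\le m\le n$, and let $K\subset\mathbb R^m$ be a convex body with $\mu(\mathbb Z^m,K)\ge\theta>0$. There is a rational subspace $W$ of some dimension $k\ge1$ such that every point of $W$ is within $w_K$-distance*

$$\rho=\frac{e\,\kappa_n^2\,k}{c\,\theta}$$

*of $\mathbb Z^m\cap W$.*

*Proof.* Put $B=(K-K)^\circ$ and $A=\kappa_n/(c\theta)$. For a nonzero rational subspace $W$, define

$$\nu(W)=\left(\frac{\det(\mathbb Z^m\cap W)}{\operatorname{vol}(B\cap W)}\right)^{1/\dim W}.$$

Let $W_0$, of dimension $k_0$, be the subspace given by (A) for $\mathbb Z^m$ and $K$. It is rational, and $\Pi_{W_0}\mathbb Z^m$ is the dual lattice of $\mathbb Z^m\cap W_0$ in $W_0$. Hence

$$\det(\mathbb Z^m\cap W_0)\operatorname{vol}(\Pi_{W_0}K)\le(\kappa_n/\theta)^{k_0}.$$

The section $B\cap W_0$ is the polar in $W_0$ of $\Pi_{W_0}K-\Pi_{W_0}K$. So (C) gives $\nu(W_0)\le Ak_0$.

We may therefore choose a rational subspace $W$ of least dimension $k\ge1$ such that $\nu(W)\le Ak$. Put $\Gamma=\mathbb Z^m\cap W$, and apply (A) within $W$ to $\Gamma$ and $B\cap W$. This gives a subspace $Y\subseteq W$ of dimension $i\ge1$ such that

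$$\mu(\Gamma,B\cap W)\le\kappa_nD^{1/i},\qquad D=\frac{\det(\Pi_Y\Gamma)}{\operatorname{vol}(\Pi_Y(B\cap W))}.$$

It suffices to show that $D\le(eAk)^i$. This is clear if $Y=W$.

Otherwise $U=W\cap Y^\perp$ is a rational subspace of dimension $j=k-i$, with $1\le j<k$. By minimality, $\nu(U)>Aj$. We also have

$$\det\Gamma=\det(\mathbb Z^m\cap U)\det(\Pi_Y\Gamma),\qquad\operatorname{vol}(B\cap W)\le\operatorname{vol}(B\cap U)\operatorname{vol}(\Pi_Y(B\cap W)).$$

The inequality follows from Fubini's theorem, because the central section of a symmetric convex body has the largest volume among parallel sections. Thus

$$D\le\frac{\nu(W)^k}{\nu(U)^j}\le\frac{(Ak)^k}{(Aj)^j}=(Ak)^i\Big(1+\frac ij\Big)^j\le(eAk)^i.\qquad∎$$

When the covering radius is small, no disjunction is needed.

**Lemma 7.** *Let $0<\varepsilon\le1$ and $\theta=\varepsilon/3$. Suppose that the projection of $P$ onto the integer variables is a convex body whose covering radius with respect to the integer lattice is at most $\theta$. Then $P\subseteq P_I+\varepsilon(P_I-P_I)$.*

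*Proof.* For each $z\in P$, the subset $(1-\theta)z+\theta P$ of $P$ contains an integer point. Let $f$ be a linear function whose range over $P$ has length $\omega$. Taking $z$ to be a maximizer of $f$ gives $\max_Pf-\max_{P_I}f\le\theta\omega$. The same bound holds for the minima. So the range of $f$ over $P_I$ has length $\omega_I\ge(1-2\theta)\omega\ge\omega/3$. Therefore

$$\max_Pf\le\max_{P_I}f+\varepsilon\omega_I.$$

The right side is the maximum of $f$ over the compact convex set $P_I+\varepsilon(P_I-P_I)$. Since $f$ is arbitrary, the inclusion follows. ∎

We can now prove the main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n\ge1$, let $P\subset\mathbb R^n\times\mathbb R^p$ be compact and convex, and let $0<\varepsilon\le1$.*

1. *If $d\ge C\kappa_n^2n/\varepsilon$, then $R(\mathcal Q_d(P))\subseteq P_I+\varepsilon(P_I-P_I)$.*
2. *If $d\ge C\varphi_nn/\varepsilon$, then $R(\mathcal T_d(P))\subseteq P_I+\varepsilon(P_I-P_I)$.*

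*In particular, at these degrees the relaxation is empty if and only if $P$ has no integer point.*

*Proof.* Put $\theta=\varepsilon/3$ and $\beta=128e\kappa_n^2/(c\theta)+12$. For part 1, we prove the following by induction on $m=0,\ldots,n$: the inclusion holds for every compact convex $P$ with $m$ integer variables and every even $d\ge2+\beta m$. This suffices, because the relaxations shrink as $d$ grows.

Let $L$ be a pseudo-expectation for $\mathcal Q_d(P)$, so that $L(z)\in P$. If $m=0$, then $P=P_I$ and we are done. Let $m\ge1$, and let $K_0$ be the projection of $P$ onto the integer variables. If $K_0$ is a convex body with covering radius at most $\theta$, then Lemma 7 applies.

Otherwise there is a convex body $K\supseteq K_0$ with $\mu(\mathbb Z^m,K)\ge\theta$. Indeed, if $K_0$ has nonempty interior, take $K=K_0$. If not, take a thin neighborhood of $K_0$ and use $\mu(\mathbb Z^m,K)\ge\operatorname{vol}(K)^{-1/m}$.

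Let $W$, $k$ and $\rho$ be given by Lemma 6. A basis $\pi_1,\ldots,\pi_k$ of $\mathbb Z^m\cap W$ extends to a basis of $\mathbb Z^m$. After a unimodular change of variables, the forms $u_j=\pi_j\cdot x$ are the first $k$ coordinates. The norm $\|\alpha\|=w_K(\sum_j\alpha_j\pi_j)$ satisfies the hypotheses of Theorem 1, and

$$4r\le128\rho+12\le\beta k.$$

So $d-4r$ is even and at least $2+\beta(m-k)$.

By Theorem 1, $L(z)$ is a convex combination of points $L_s(z)=(s,L_s(z'))$ with $s\in\mathbb Z^k$. By Lemma 2 and the induction hypothesis,

$$L_s(z')\in(P_s)_I+\varepsilon\big((P_s)_I-(P_s)_I\big).$$

Since $\{s\}\times(P_s)_I\subseteq P_I$, each $L_s(z)$ lies in the convex set $P_I+\varepsilon(P_I-P_I)$. Hence so does $L(z)$.

For part 2, use the same induction with $\beta=3\varphi_n/\theta+9$ and no parity condition. In place of Lemma 6, result (B) gives a nonzero integer vector $\pi$ with $w_K(\pi)\le\varphi_n/\theta$. We may take $\pi$ primitive and change variables so that $\pi\cdot x=x_1$. Apply Lemma 5 in place of Theorem 1, with $a=\lfloor\min_Px_1\rfloor$ and $r=\lceil\varphi_n/\theta\rceil+2$. This fixes one integer variable and lowers the degree by $3r\le\beta$. The rest of the argument is unchanged. ∎

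The directions used in this proof depend on $P$ and $\varepsilon$ but not on $L$, and only finitely many slices are nonempty. So a finite family of split factors suffices. For a polytope, the guarantees of parts 1 and 2 are therefore attained by a finite semidefinite program and a finite linear program, respectively. We make no claim about the cost of finding this family.

Part 1 is optimal up to the factor $C\kappa_n^2$, jointly in $n$ and $\varepsilon$. The instance below cuts off lattice points by a very small amount, a device familiar from lower bounds for 0-1 programs [13].

**Theorem 3.** *For all integers $n,d\ge1$ there is a rational polytope $P\subset\mathbb R^n$ such that*

$$R(\mathcal S_d(P))\not\subseteq P_I+\frac nd(P_I-P_I).$$

*If $d<n$, this polytope has no integer point.*

*Proof.* Let $\Delta=\{x\in\mathbb Z^n_{\ge0}\mid\sum_ix_i\le d\}$. Fix probabilities $\lambda_x>0$, $x\in\Delta$, with $\lambda_0\ge1-1/(2d^2)$, and let $L$ be the corresponding expectation. Then $L(\sum_ix_i)\le1/(2d)$. For a rational $\eta$ with $0<\eta\le1/(2n)$, put

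$$P=\Big\{x\ \Big|\ x_i\ge\eta\ \ (i=1,\ldots,n),\ \ \sum_ix_i\le d\Big\}.$$

We claim that $L\ge0$ on $\mathcal S_d(P)$ when $\eta$ is small enough.

By Farkas' lemma, it suffices to consider terms

$$\tau\prod_i(x_i-\eta)^{\alpha_i},\qquad\tau\ge0\text{ on }\Delta,\qquad\deg\tau+\sum_i\alpha_i\le d,$$

where the powers of $d-\sum_ix_i$ have been absorbed into $\tau$. Let $J=\{i\mid\alpha_i>0\}$ and $\Delta_J=\{x\in\Delta\mid x_i\ge1\text{ for all }i\in J\}$.

The set $\Delta_J$ is a translate of $\{x\in\mathbb Z^n_{\ge0}\mid\sum_ix_i\le d-|J|\}$. By Newton interpolation, no nonzero polynomial of degree at most $d-|J|$ vanishes on it. By equivalence of norms, there is an $M$, independent of $\eta$, $J$ and $\tau$, such that

$$\sum_{x\in\Delta}\lambda_x\tau(x)\le M\sum_{x\in\Delta_J}\lambda_x\tau(x).$$

The product $\prod_i(x_i-\eta)^{\alpha_i}$ is at least $2^{-d}$ on $\Delta_J$. On $\Delta\setminus\Delta_J$, its absolute value is at most $\eta d^d$. So the value of $L$ on the term is at least

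$$(2^{-d}-\eta d^dM)\sum_{x\in\Delta_J}\lambda_x\tau(x).$$

This proves the claim, and hence $L(x)\in R(\mathcal S_d(P))$.

Every integer point of $P$ satisfies $n\le\sum_ix_i\le d$. If $d<n$, then $P_I$ is empty and we are done. If $d\ge n$, every point of $P_I+\frac nd(P_I-P_I)$ satisfies

$$\sum_ix_i\ge n-\frac nd(d-n)=\frac{n^2}d>\frac1{2d},$$

so this set does not contain $L(x)$. ∎

## 5. Polynomial Certificates and Probability Spaces

Let $d_n$ be the least even integer with $d_n\ge C\kappa_n^2n$, so that $d_n=O(n\log^6(2n))$. The dual form of Theorem 2 is a theorem of the alternative for integer programs, together with a duality statement that has no gap.

**Corollary 1.** *A compact convex set $P\subset\mathbb R^n\times\mathbb R^p$ has no integer point if and only if $-1\in\mathcal Q_{d_n+1}(P)$. If $P$ is a polytope with an integer point and $f$ is affine, then*

$$\min_{P_I}f=\sup\big\{\gamma\ \big|\ \sigma\cdot(f-\gamma)-1\in\mathcal Q_{d_n+1}(P)\text{ for some sum of squares }\sigma\in\mathbb R[z]_{d_n}\big\}.$$

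*Proof.* Every element of $\mathcal Q_{d_n+1}(P)$ is nonnegative at the integer points of $P$. This proves the "if" part, and it shows that the supremum is at most the minimum.

Write $d_n=2\delta$, and choose $b>0$ with $P\subseteq[-b,b]^{n+p}$. Then

$$2b(b^2-z_i^2)=(b-z_i)^2(b+z_i)+(b+z_i)^2(b-z_i)\in\mathcal Q_3(P).$$

By induction, $b^{2j}-q^2\in\mathcal Q_{2j+1}(P)$ for every monomial $q$ of degree $j$. For monomials $q,q'$ of degrees $j,j'\le\delta$, adding $(q\pm q')^2$ gives

$$b^{2j}+b^{2j'}\pm2qq'\in\mathcal Q_{2\delta+1}(P).$$

So 1 is an interior point of the cone $\mathcal C=\mathcal Q_{2\delta+1}(P)\cap\mathbb R[z]_{2\delta}$.

If $-1\notin\mathcal C$, some nonzero linear functional $L$ on $\mathbb R[z]_{2\delta}$ is nonnegative on $\mathcal C$, and necessarily $L(1)>0$. After scaling, $L$ is a pseudo-expectation for $\mathcal Q_{d_n}(P)$. By Theorem 2, $P$ then has an integer point. This proves the first statement.

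Now let $P$ be a polytope, let $\gamma<\min_{P_I}f$, and put $P'=P\cap\{f\le\gamma\}$. If $P'$ is empty, a large constant $\sigma$ works. Otherwise $-1\in\mathcal Q_{d_n+1}(P')$ by the first statement. By Farkas' lemma, each nonconstant affine factor of $P'$ is an affine factor of $P$ plus a nonnegative multiple of $\gamma-f$. Collecting the multipliers of $\gamma-f$ gives $\sigma$. ∎

The last result can be stated without reference to any hierarchy.

**Corollary 2.** *Let $K\subseteq\mathbb R^n$ be convex.*

1. *If $K$ is compact and $K\cap\mathbb Z^n=\emptyset$, then some polynomial of degree at most $d_n$ is nonnegative on $\mathbb Z^n$ and at most $-1$ on $K$.*
2. *Suppose that a random vector with values in $K$ and a random vector with values in $\mathbb Z^n$ have the same finite moments of all orders up to $d_n$. Then $K$ contains an integer point.*

*Proof.* For part 1, write $-1$ as an element of $\mathcal Q_{d_n+1}(K)$, and let $F$ be the sum of the terms that use split factors. These terms have even degree, so $\deg F\le d_n$. Clearly $F\ge0$ on $\mathbb Z^n$. The remaining terms are nonnegative on $K$, so $F\le-1$ on $K$.

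For part 2, let $L$ be the common expectation on $\mathbb R[x]_{d_n}$. The mean of an integrable random vector lies in the convex hull of its values. Applying this to the vector of monomials shows that $L$ is a convex combination of evaluations at finitely many points of $K$. Let $P\subseteq K$ be their convex hull. This representation shows that $L(q^2g)\ge0$ for the affine factors $g$ of $P$. The integer-valued random vector shows the same for split factors. So $R(\mathcal Q_{d_n}(P))$ is nonempty, and Theorem 2 applies. ∎

*Example 2.* In neither part of Corollary 2 can $d_n$ be replaced by $n$. Let $\Delta$ be the set of integer points of the simplex $\{x\ge0\mid\sum_ix_i\le n\}$, whose interior contains no integer point. The evaluations at the points of $\Delta$ form a basis of the dual of $\mathbb R[x]_n$. In this basis, expectation under the uniform distribution on $\Delta$ has positive coordinates.

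Move each point of $\Delta$ slightly into the interior of the simplex, and let $K$ be the convex hull of the moved points. The evaluations still form a basis, and the coordinates remain positive and sum to one. Hence a distribution on $K$ agrees with the uniform distribution on $\Delta$ in all moments up to order $n$. It follows that no polynomial of degree at most $n$ is negative on $K$ and nonnegative on $\mathbb Z^n$.

Two gaps remain. We do not know whether the factor $\kappa_n^2$ can be removed from part 1 of Theorem 2, or whether the RLT relaxation needs a degree that is superlinear in $n$.
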